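# The Curse of Dimensionality, Degree by Degree: Optimal Additive Smoothing of Polynomial Classifiers at High Confidence

Claude

*Autonomous unpublished manuscript*

## Abstract

Known no-go results for randomized smoothing show that a large certified radius requires large noise. They do not determine how much accuracy is lost once the noise and the base classifier are both designed for the task. We answer this question for tasks defined by polynomials of a fixed degree $k\ge2$ that are bounded by $1$ on the unit ball of $\mathbb R^d$, with a margin $\gamma$ between $d^{-1/2}$ and $d^{-\varepsilon}/2$ for any fixed $\varepsilon>0$. We allow every additive noise distribution, every base classifier that is correct under noise with probability at least $0.9$, and every black-box certifier with $N\ge10$ queries. On the worst such task, the optimal certified $l_2$ radius is $(\gamma\sqrt d)^{1/(k-1)}/\sqrt d$, up to constants and a factor $\sqrt{\log N}$. The largest usable level of isotropic Gaussian noise is of order $(\gamma\sqrt d)^{1/k}/\sqrt d$. In this setting, designing the noise is therefore worth exactly one degree. It removes the curse of dimensionality for quadratic classifiers, and it cannot remove it for cubic ones. The result extends to $l_p$ for $2<p<\infty$.

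## 1 INTRODUCTION

Randomized smoothing (Lecuyer et al., 2019; Cohen et al., 2019) classifies an input by a majority vote over noisy copies of it. The resulting certificate is valid for any base classifier, but it becomes expensive in high dimension. Wu et al. (2021) showed that for any continuous, origin-symmetric noise, the certified $l_2$ radius is at most of order $1/\sqrt d$ times a quantile of the norm of the noise.

As they point out, this does not prove a trade-off between accuracy and robustness, because a base classifier may learn to tolerate large noise. A linear classifier with margin $\gamma$ tolerates Gaussian noise of norm of order $\gamma\sqrt d$, and smoothing loses only a constant factor. So three ways around the curse remain: better training, noise adapted to the task, and certificates that use more information. We would like to know how much they achieve together, and how simple a task can be and still defeat all three.

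We measure the complexity of a task by the degree of its decision boundary. Our main contributions, for fixed degree $k$, are:

- We construct a polynomial task that bounds the radius of every additive noise distribution, whenever the mean accuracy under noise exceeds $0.8$ and the margin lies between $C/\sqrt d$ and $d^{-\varepsilon}$. The noise may be asymmetric, singular and chosen with full knowledge of the task. The base classifier and the black-box certifier are arbitrary.
- For every polynomial task we construct a noise distribution that attains this bound, up to a constant and a factor $\sqrt{\log N}$, with ten queries. On the hardest tasks it improves on isotropic Gaussian noise by a power of $\gamma\sqrt d$.

**Result Summary.** Let $P$ have degree at most $k$ with $|P|\le1$ on the unit ball. The task is to predict $\operatorname{sign}P(x)$ at the points with $\|x\|_2\le1/2$ and $|P(x)|\ge\gamma$. The classifier $\operatorname{sign}P$ is robust there with radius $\gamma/k^2$. Define
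$$r_j:=\min\Big\{\gamma,\ \frac{(\gamma\sqrt d)^{1/j}}{\sqrt d}\Big\}.$$
Let $R_k$ be the largest radius that additive smoothing can certify on all such tasks, with $N\ge10$ queries and accuracy $0.9$ under noise. For $k\ge2$ and $0<\gamma\le d^{-\varepsilon}/2$ we prove
$$c\,r_{k-1}\ \le\ R_k\ \le\ C\sqrt{\log N}\;r_{k-1},$$
where $c,C$ depend only on $k$ and $\varepsilon$. For $\mathcal N(0,\sigma^2I_d)$, the largest $\sigma$ compatible with this accuracy is $\Theta(r_k)$.

The table shows the factor by which these quantities fall short of the margin. It gives the exponents approached as $\varepsilon\to0$ with $\gamma=d^{-\varepsilon}/2$.

| Degree | 2 | 3 | 4 | $k$ |
|---|---|---|---|---|
| Isotropic Gaussian noise | $d^{1/4}$ | $d^{1/3}$ | $d^{3/8}$ | $d^{\frac12-\frac1{2k}}$ |
| Best additive noise | $1$ | $d^{1/4}$ | $d^{1/3}$ | $d^{\frac12-\frac1{2(k-1)}}$ |

## 2 RELATED WORK

There are three lines of work on the limits of smoothing. The first bounds the radius by the size of the noise. Kumar et al. (2020), Blum et al. (2020) and Yang et al. (2020) focus on $l_p$ with $p>2$, and Wu et al. (2021) treat $l_2$. These are the results closest to ours. We place no restriction on the size of the noise, and bound the accuracy of the best base classifier instead.

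The second line studies the accuracy lost under smoothing (Gao et al., 2020; Głuch and Urbanke, 2020; Mohapatra et al., 2021; Pal and Sulam, 2023). These works restrict the noise family or the training rule. To our knowledge, no earlier work determines the optimal radius for polynomial classifiers when both are free.

The third line improves the certificate with derivatives (Mohapatra et al., 2020) or with additional noise distributions (Ettedgui et al., 2022; Li et al., 2022). Our bound covers all such methods when their information comes from $N$ evaluations of the base classifier's label. It does not cover input-dependent noise (Súkeník et al., 2022).

Several of our tools are borrowed. Unbiased Hermite estimation and lower bounds from two nearly indistinguishable priors are standard in functional estimation under Gaussian noise (Lepski et al., 1999; Koltchinskii and Zhilova, 2021). The Gaussian rate $r_k$ is what that theory suggests, and we include it as a baseline. Hiding a random set from an oracle algorithm is also a standard argument. The dominance of tree diagrams appears in Jones and Pesenti (2024), and expansions in tensor networks appear in Kunisky et al. (2024). Products of bounded matrix pencils come from the theory of completely bounded maps (Paulsen, 2002). We use a standard heat flow identity (Bakry et al., 2014) and Wick calculus (Janson, 1997).

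## 3 PRELIMINARIES

We write $|\cdot|$ for the Euclidean norm of a vector or tensor, and $\varphi_t$ for the density of $\mathcal N(0,tI_d)$. The injective norm of a tensor is the maximum of its multilinear form over unit vectors. Constants $c,C>0$ depend only on $k$ and $\varepsilon$ and may change from line to line.

Let $\mathcal P_k$ be the set of polynomials on $\mathbb R^d$ of degree at most $k$ that are bounded by $1$ on the unit ball. For $P\in\mathcal P_k$ and $0<\gamma\le1/2$, the task consists of the points
$$X(P,\gamma):=\{x:|x|\le1/2,\ |P(x)|\ge\gamma\}$$
with labels $\operatorname{sign}P(x)$. We have $|\nabla P|\le k^2$ on the unit ball (Kellogg, 1928). Hence $\operatorname{sign}P$ is constant on the open ball of radius $\gamma/k^2$ around each of these points.

For a probability measure $q$ on $\mathbb R^d$ and a measurable $f:\mathbb R^d\to\{\pm1\}$, let
$$g(x,\ell):=\mathbb P_{z\sim q}\big(f(x+z)=\ell\big).$$
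The *score* at a task point is $g(x):=g(x,\operatorname{sign}P(x))$.

**Definition 1.** *An $N$-query certifier for $(q,r)$ is a randomized algorithm that receives $(x,\ell)$, evaluates $f$ at no more than $N$ adaptively chosen points, and accepts or rejects. It must be sound: for every $(f,x,\ell)$ such that $g(x',\ell)\le1/2$ for some $|x'-x|\le r$, it accepts with probability at most $1/10$. We say that $q$ supports radius $r$ with $N$ queries if some such certifier accepts at least one triple $(f,x,\ell)$ with probability at least $1/2$.*

Supporting a radius implies supporting all smaller radii. The definition includes the Neyman–Pearson certificate studied by Wu et al. (2021). If that certificate exceeds $r$ at score $1-\alpha$, it is sound to accept when $\lceil3/\alpha\rceil$ noisy samples all have label $\ell$.

**Definition 2.** *$R_k=R_k(d,\gamma,N)$ is the supremum of all $r$ with the following property. For every $P\in\mathcal P_k$ there are $q$, $f$ and an $N$-query certifier for $(q,r)$ such that, at every $x\in X(P,\gamma)$, we have $g(x)\ge0.9$ and the true label is accepted with probability at least $1/2$.*

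## 4 BOUNDING THE $l_2$ RADIUS

We first show that almost half of any noise that supports a large radius is dominated, after slight smoothing, by a slowly varying function. We then show that certain differential operators are small on such noise. Finally, we build two classes whose difference is described by these operators.

### 4.1 What a certificate says about the noise

**Definition 3.** *A $W$-weight is a positive integrable function $\rho$ on $\mathbb R^d$ such that $\log\rho$ is $W$-Lipschitz. For a vector-valued function $u$, let $\|u\|_\rho^2:=\int|u|^2/\rho$.*

If $\rho$ is a $W$-weight, then so is $\rho*\varphi_t$. The Cauchy–Schwarz inequality gives
$$\|u*\varphi_t\|_{\rho*\varphi_t}\le\|u\|_\rho,\qquad\int|u|\le\|u\|_\rho\Big(\int\rho\Big)^{1/2}.\tag{1}$$

**Proposition 1.** *Suppose $q$ supports radius $r\le1$ with $N$ queries. Let $L\ge1$ and $s\ge1/(Ld)$. Then there are a function $q_0\ge0$ with $q_0(z)\,dz\le q$ and a $W$-weight $\rho$ such that*
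$$\int q_0\ge0.49,\qquad q_0*\varphi_s\le\rho,\qquad\int\rho\le3,\qquad W=\frac{C_L\sqrt{d\log2N}}{r},$$
*where $C_L\ge1$ depends only on $L$.*

*Proof.* Set $\eta=10^{-3}$, $t=\eta r^2/d$, $\Lambda=N/\eta$ and $\bar q=q*\varphi_t$. Let $q_a$ be the density of the absolutely continuous part of $q$, and let $S$ be a null set carrying the singular part. We may assume that the accepted triple is $(f,0,+1)$.

*A hidden set.* For $\delta\sim\mathcal N(0,tI_d)$ define
$$B_\delta:=\{y:q_a(y-\delta)>\Lambda\bar q(y)\}\cup(S+\delta).$$
By Markov's inequality, each fixed $y$ lies in $B_\delta$ with probability at most $1/\Lambda$. So the certifier, run on $f$, queries $B_\delta$ with probability at most $\eta$. Also $\mathbb P(|\delta|>r)\le\eta$. Thus, with probability at least $1-4\eta$ over $\delta$, we have $|\delta|\le r$ and the conditional probability of querying $B_\delta$ is at most $1/3$.

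Fix such a $\delta$ and change $f$ to $-1$ on $B_\delta$. The certifier still accepts with probability at least $1/2-1/3>1/10$. By soundness, the modified classifier gives the label $+1$ probability above $1/2$ at the point $\delta$. In particular $\mathbb P_{z\sim q}(z+\delta\notin B_\delta)>1/2$. Averaging over $\delta$ gives
$$\int q_a(z)\,\mathbb P_\delta\big(q_a(z)\le\Lambda\bar q(z+\delta)\big)\,dz\ge\tfrac12-2\eta.\tag{2}$$

*A first weight.* Let $\Psi=\sqrt{\bar q}*\varphi_t$, $M=\Lambda/\eta^2$ and $W_0=\sqrt{(\log M)/t}$. Write $\Psi=\Psi_0+\Psi_1$, where $\Psi_0$ contains the frequencies $|w|\le W_0$. By Plancherel's theorem,
$$\|\nabla^j\Psi_0\|_{L^2}\le W_0^j,\qquad\|\Psi_1\|_{L^2}\le e^{-tW_0^2/2}=M^{-1/2}.$$
Put $a_j=(2W_0)^{-j}|\nabla^j\Psi_0|$ and $\rho_0=\sum_{j\ge0}a_j^2$. Since $\Psi_0$ is band-limited, this series and its termwise gradient converge uniformly. We have
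$$\rho_0\ge\Psi_0^2,\qquad\int\rho_0\le\tfrac43,\qquad|\nabla\rho_0|\le4W_0\sum_ja_ja_{j+1}\le4W_0\rho_0.$$

Let $H=\{q_a>M\rho_0\}$. On $H$ we have $|\Psi_0|\le\sqrt{q_a/M}$. Hence $H$ contributes to the integral in Eq. 2 at most
$$\sqrt\Lambda\int_H\sqrt{q_a}\,\Psi\le2\sqrt{\Lambda/M}=2\eta.$$
Therefore $q_0:=q_a1_{H^c}$ has mass at least $1/2-4\eta\ge0.49$, and $q_0\le M\rho_0$. In particular $\rho_0\not\equiv0$, so the gradient bound makes $\rho_0$ a $4W_0$-weight.

*Removing the factor $M$.* Let $\rho=(q_0+\rho_0)*\varphi_s$. Only the Lipschitz bound remains to be shown. Fix $y$, let $G\sim\mathcal N(0,sI_d)$, and put $h(G)=\log\rho_0(y-G)$. Then $\nabla\log\rho(y)=-\tilde{\mathbb E}G/s$, where $\tilde{\mathbb E}$ reweights $G$ by
$$\frac{(q_0+\rho_0)(y-G)}{\rho(y)}\le(M+1)\,e^{h(G)-\mathbb Eh(G)}.$$
A $K$-Lipschitz function $h'$ satisfies the Gaussian concentration bound $\mathbb Ee^{h'(G)-\mathbb Eh'(G)}\le e^{sK^2/2}$. Apply it to $h'=h+W_0\langle e,\cdot\rangle$ for a unit vector $e$. With Jensen's inequality,
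$$W_0\langle e,\tilde{\mathbb E}G\rangle\le\log(M+1)+\tfrac{25}2sW_0^2\le(2t+13s)W_0^2.$$
Since $t\le Ls$, we get $|\nabla\log\rho|\le(2L+13)W_0$. □

### 4.2 A dimension-free Bernstein inequality

A *pencil of norm at most $b$* is a linear map $w\mapsto B[w]$ from $\mathbb R^d$ to real matrices with $\|B[w]\|_{\rm op}\le b|w|$. It defines a first-order differential operator $B[\nabla]$ on vector-valued functions.

**Proposition 2.** *Let $\rho$ be a $W$-weight, let $u/\rho$ be bounded, and let $B$ be a pencil of norm at most $1$. Then $u'=B[\nabla](u*\varphi_s)$ and $\rho'=\rho*\varphi_s$ satisfy*
$$\|u'\|_{\rho'}\le(W+s^{-1/2})\,\|u\|_\rho,$$
*and $u'/\rho'$ is bounded.*

*Proof.* Let $u_t=u*\varphi_t$, $\rho_t=\rho*\varphi_t$ and $h_t=u_t/\rho_t$. Since $\log\rho$ is Lipschitz, $\rho_t$ is comparable to $\rho$, and all derivatives of $u_t$ and $\rho_t$ are $O(\rho)$, locally uniformly in $t>0$. This gives the boundedness claim and justifies the integrations below.

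Integrating the identity $(\partial_t-\frac12\Delta)(|u_t|^2/\rho_t)=-\rho_t|\nabla h_t|^2$ and using Eq. 1, we get
$$\int_0^s\!\!\int\rho_t|\nabla h_t|^2\le\|u\|_\rho^2.$$
Choose $t\in(0,s)$ with $\int\rho_t|\nabla h_t|^2\le\|u\|_\rho^2/s$. Put $\psi=\sqrt{\rho_t}$ and $\chi=\psi h_t$. Then $u_t=\psi\chi$, and
$$\|\chi\|_{L^2}\le\|u\|_\rho,\qquad\|\nabla\chi\|_{L^2}\le(s^{-1/2}+W/2)\|u\|_\rho.$$
The product rule gives
$$B[\nabla]u_t=\psi\big(B[\nabla]\chi+B[\nabla\log\psi]\chi\big).$$
By Plancherel's theorem, $\|B[\nabla]\chi\|_{L^2}\le\|\nabla\chi\|_{L^2}$. The second term in the bracket has $L^2$ norm at most $(W/2)\|u\|_\rho$. This proves the inequality at time $t$, and Eq. 1 carries it to time $s$. □

### 4.3 The hard task

Proposition 2 can be iterated along a product of pencils, so we choose a polynomial of that form. Let $n=\lfloor d/k\rfloor$ and split the first $kn$ coordinates into blocks $x_1,\dots,x_k\in\mathbb R^n$. Let $A_2,\dots,A_{k-1}$ be independent $n\times n\times n$ tensors with i.i.d. $\mathcal N(0,1/n)$ entries. Write $A_j[u]$ for the matrix obtained by contracting the first index with $u$. Define
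$$v(x_1,\dots,x_{k-1}):=A_{k-1}[x_{k-1}]\cdots A_2[x_2]\,x_1,\qquad T(x):=\langle x_k,v(x_1,\dots,x_{k-1})\rangle.$$
For $k=2$ this means $T(x)=\langle x_2,x_1\rangle$. By a union bound over nets of the sphere, all $A_j$ have injective norm at most an absolute constant $C_0\ge1$ with probability $1-o(1)$.

Let $\xi_0,\dots,\xi_{k-1}$ be independent $\mathcal N(0,I_n/n)$ vectors and let $0<\beta\le1$. For $\theta\in[0,\pi]$ put
$$Y_\theta:=\big(\xi_1\cos\theta+\xi_0\sin\theta,\ \xi_2,\dots,\xi_{k-1},\ \beta\,v(\xi_1,\dots,\xi_{k-1})\big),$$
padded with zeros to length $d$. Then $T(Y_0)=\beta|v|^2$ and $T(Y_\pi)=-\beta|v|^2$. These two endpoints will generate the two classes. To compare them we use tensor networks and the operators $D_j:=\nabla_{x_j}/n$.

**Definition 4.** *A network is a multigraph whose nodes are vertices, of degree three, and leaves, of degree one. Its edges are colored. A vertex has a type $j\in\{2,\dots,k-1\}$ and one edge of each color $\mathsf a_j,\mathsf b_j,\mathsf b_{j-1}$, corresponding to the three indices of $A_j$. A leaf belongs to a block. Its edge has color $\mathsf b_1$ for block $1$, color $\mathsf b_{k-1}$ for block $k$, and color $\mathsf a_j$ for any other block $j$.*

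*Place $A_j$ at each vertex of type $j$ and a vector at each leaf, and sum over one index per edge. This gives a multilinear form $[\Gamma]$ in the leaf vectors. If $\Gamma$ is connected with cycle rank $\omega$, its normalized form is $\Gamma(\cdot):=n^{-\omega}[\Gamma]$.*

The polynomial $T$ is a tree with $k$ leaves. If the injective norms are at most $C_0$, a connected network with $V$ vertices and $p$ leaves satisfies
$$|\Gamma(u_1,\dots,u_p)|\le C_0^V\prod_i|u_i|.\tag{3}$$
For a tree, this follows by contracting inward from the leaves. In general, fix the indices on $\omega$ edges whose removal leaves a spanning tree. This writes $[\Gamma]$ as a sum of $n^\omega$ tree values.

Below, a leaf of block $j$ carries either $\xi_j$ or $D_j$. The expression $\Gamma(\xi,D)F$ denotes the resulting differential operator applied to $F$, with the $\xi_j$ as coefficients.

**Proposition 3.** *For each $m\ge1$ there are finite lists $\mathcal L,\mathcal L'$ of connected networks, depending only on $k$ and $m$, with the following properties. Each network has a $D_1$-leaf and a $D_k$-leaf. Those in $\mathcal L$ have only $D$-leaves. For every smooth $F$ that is bounded together with all its derivatives,*
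$$|\mathbb EF(Y_0)-\mathbb EF(Y_\pi)|\le2\beta n\max_\theta\Big(\sum_{\Gamma\in\mathcal L}\big|\mathbb E\,\Gamma(D)F(Y_\theta)\big|+\beta^m\sum_{\Gamma\in\mathcal L'}\big|\mathbb E\,\Gamma(\xi,D)F(Y_\theta)\big|\Big).$$
*Here the tensors $A_j$ are fixed and arbitrary.*

*Proof.* We have
$$\frac d{d\theta}\mathbb EF(Y_\theta)=n\,\mathbb E\,\langle\xi_0\cos\theta-\xi_1\sin\theta,D_1\rangle F(Y_\theta).$$
Apply Gaussian integration by parts in $\xi_0$ and $\xi_1$. The two terms containing $\langle D_1,D_1\rangle$ cancel, which leaves
$$\frac d{d\theta}\mathbb EF(Y_\theta)=-\beta n\sin\theta\ \mathbb E\,T(D_1,\xi_2,\dots,\xi_{k-1},D_k)F(Y_\theta).\tag{4}$$

Now take a connected network with a $D_1$-leaf, a $D_k$-leaf and a $\xi_j$-leaf, and integrate by parts in this last leaf. The derivative falls on another $\xi_j$-leaf, on block $j$ of $Y_\theta$, or on block $k$ of $Y_\theta$. Accordingly, we obtain terms of three kinds:

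1. The leaf and another $\xi_j$-leaf are deleted and their edges are joined. The cycle rank grows by one, which absorbs the factor $1/n$.
2. The leaf becomes a $D_j$-leaf. The coefficient is $\cos\theta$ if $j=1$, and $1$ otherwise.
3. The leaf is replaced by a copy of $T$ attached through its block $j$, with $D_k$ in block $k$ and $\xi$-leaves elsewhere. The coefficient is $\beta$.

Each move preserves connectedness and all existing $D$-leaves. Starting from Eq. 4, expand each term until it has no $\xi$-leaves or has undergone move 3 exactly $m$ times. The process terminates because moves 1 and 2 reduce the number of $\xi$-leaves. The two kinds of final terms form $\mathcal L$ and $\mathcal L'$. Integrating over $\theta$ finishes the proof. □

The prefactor $\beta n$ is large, so we must control each network to accuracy $1/n$. At this accuracy only trees matter. From now on, $\zeta$ denotes an assignment of independent $\mathcal N(0,I_n/n)$ vectors to the leaves.

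**Proposition 4.** *For every connected network $\Gamma$ with at least one leaf there is an identity of multilinear forms*
$$\Gamma=\sum_i\alpha_i\Theta_i+E_\Gamma,\qquad\mathbb E_{A,\zeta}\,E_\Gamma(\zeta)^2\le C_\Gamma/n^2.$$
*The $\Theta_i$ are trees with the same leaves as $\Gamma$. The $\alpha_i$ are deterministic, $\sum_i|\alpha_i|\le C_\Gamma$, and $C_\Gamma$ does not depend on $n$.*

*Proof.* Consider any network $\Gamma'$ with $V$ vertices, $p$ leaves, $\kappa$ components and cycle rank $\omega$. It has $(3V+p)/2$ edges, so
$$\omega-\kappa=(V-p)/2.\tag{5}$$
Let $:\![\Gamma']\!:$ be its Wick ordering in the entries of the tensors. Its second moment at $\zeta$ is a sum over type-preserving bijections between the vertices of two copies of $\Gamma'$. Each term equals $n^{-V-p}$ times a factor $n$ for each closed loop of indices. Every loop uses an edge of the first copy. Therefore
$$\mathbb E\,(:\![\Gamma']\!:)^2\le V!\,n^{-V-p+(3V+p)/2}=V!\,n^{\omega-\kappa}.\tag{6}$$

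Let $\omega_0$ be the cycle rank of $\Gamma$. Wick's formula gives
$$\Gamma=\sum_\tau n^{-\omega_0-|\tau|+\lambda_\tau}:\![\Gamma_\tau]\!:\,.\tag{7}$$
The sum runs over partial pairings $\tau$ of vertices of equal type, and $|\tau|$ is the number of pairs. To form $\Gamma_\tau$, delete each pair and join its edges color by color. Then discard the $\lambda_\tau$ closed loops that contain no node.

Contracting one pair increases the number of components, loops included, by at most two. Indeed, it amounts to identifying the two vertices and then splitting the resulting point into three. Hence $\kappa_\tau+\lambda_\tau\le1+2|\tau|$. By Eq. 5, we also have $\omega_0=\omega_\tau-\kappa_\tau+1+|\tau|$. So the coefficient in Eq. 7 is at most $n^{-\omega_\tau}$. By Eq. 6, the corresponding term has root mean square
$$O\big(n^{-(\omega_\tau+\kappa_\tau)/2}\big).$$
Since $\kappa_\tau\ge1$, this is $O(1/n)$ unless $\Gamma_\tau$ is a tree.

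Thus $\Gamma$ is a bounded combination of Wick-ordered trees plus an admissible error. Applied to a tree, Eq. 7 expresses its Wick ordering as the tree itself, minus a bounded combination of smaller Wick-ordered trees, plus an admissible error. Induction on the number of vertices removes the Wick ordering. □

Fix $m=\lceil1/\varepsilon\rceil$. Let $L$ exceed the number of leaves of every network in $\mathcal L\cup\mathcal L'$, and put $s=1/(Ln)$. For $|f|\le1$ and $q_0\ge0$ with $\int q_0\le1$, define
$$F(y):=\int f(y+z)\,(q_0*\varphi_{1/n})(z)\,dz.\tag{8}$$
The density $\varphi_{1/n}$ is the convolution of $L$ copies of $\varphi_s$, which represent independent vectors $G_1,\dots,G_L$. A derivative $D_j$ placed on the $i$-th copy becomes multiplication by block $j$ of $LG_i$. Placing each derivative on its own copy shows that every multilinear form $Q$ with fewer than $L$ arguments satisfies
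$$\sup_y|Q(D)F(y)|\le C\,\mathbb E_\zeta|Q(\zeta)|.\tag{9}$$
For trees, the noise gives a better bound.

**Proposition 5.** *Suppose the $A_j$ have injective norm at most $C_0$. Let $\Theta$ be a tree with fewer than $L$ leaves, all of them $D$-leaves, including a $D_1$-leaf and a $D_k$-leaf.*

*(a) If $q_0$ and $W$ are as in Proposition 1, then $\sup|\Theta(D)F|\le Cn^{-1/2}(W/n)^{k-1}$.*

*(b) If $q_0=\varphi_{\sigma^2}$, then $\sup|\Theta(D)F|\le Cn^{-1/2}(\sigma\sqrt n)^{-k}$.*

*Proof.* Consider the path from the $D_1$-leaf to the $D_k$-leaf. For $k\ge3$, its first vertex has type $2$, its last has type $k-1$, and adjacent types differ by at most one. So the path has at least $k-2$ vertices. Each of them has a side branch containing a leaf.

(a) Call the initial leaf *active*, together with one leaf from each of the first $k-2$ side branches. Place every other derivative on its own copy of $\varphi_s$. Let $G_*$ be the vector used by the final leaf of the path, and condition on the vectors used by the other inactive leaves.

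Reading along the path, the tree becomes the inner product of block $k$ of $LG_*$ with a product of $k-1$ pencils $B_{k-1},\dots,B_1$, one for each active leaf. The pencil $B_1$ has a single column. These pencils do not depend on $G_*$. By Eq. 3, the product of their norms has expectation at most $C$.

Reserve $k$ of the unused copies of $\varphi_s$ and set
$$u:=B_{k-1}[-\nabla/n]\cdots B_1[-\nabla/n]\,(q_0*\varphi_{ks}).$$
Then
$$\Theta(D)F(y)=\mathbb E\int f(y+G'+z)\,\big\langle(LG_*)_k,u(z)\big\rangle\,dz,$$
where $G'$ is the sum of the Gaussian vectors that were not reserved. Since $|f|\le1$ and $G_*$ is independent of $u$, the absolute value is at most $Cn^{-1/2}\,\mathbb E\int|u|$.

We have $\|q_0*\varphi_s\|_\rho\le1$ and $s^{-1/2}\le CW$. Applying Proposition 2 a total of $k-1$ times, followed by Eq. 1, gives $\mathbb E\int|u|\le C(W/n)^{k-1}$.

(b) The tree has at least $k$ leaves. Split $\varphi_{\sigma^2}$ into $k$ equal Gaussian factors and place one derivative on each. Treat the other derivatives as in Eq. 9. This gives the bound $C(\sigma\sqrt n)^{-k}\,\mathbb E|\Theta(\zeta)|$. Conditioning on all leaves but one and using Eq. 3 shows that $\mathbb E|\Theta(\zeta)|\le Cn^{-1/2}$. □

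**Theorem 1.** *For $k\ge2$ and $\varepsilon>0$ there are $C$ and $d_0$ such that the following holds whenever $d\ge d_0$ and $C/\sqrt d\le\gamma\le d^{-\varepsilon}$. There exist $P\in\mathcal P_k$ and a distribution $\mu$ on $X(P,\gamma)$ such that:*

*(a) If $q$ supports radius $r$ with $N$ queries and $C\sqrt{\log2N}\,r_{k-1}\le r\le1$, then every base classifier has $\mathbb E_{x\sim\mu}\,g(x)\le0.8$.*

*(b) If $q=\mathcal N(0,\sigma^2I_d)$ with $\sigma\ge Cr_k$, then every base classifier has $\mathbb E_{x\sim\mu}\,g(x)\le0.6$.*

*Proof. Choosing the tensors.* Under the joint law of $A$ and $\xi$, the quantity $|v|^2$ is a product of $2k-3$ independent variables $\chi_n^2/n$, so it tends to $1$ in probability. By Markov's inequality and Proposition 4, for large $d$ we can fix tensors such that:

- all injective norms are at most $C_0$;
- $\mathbb P_\xi(|v|^2\ge3/4)\ge0.999$;
- $\mathbb E_\zeta E_\Gamma(\zeta)^2\le C/n^2$ for all $\Gamma\in\mathcal L$.

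*The data.* Let $G\sim\mathcal N(0,I_d/n)$ be independent of $\xi$, and put $X_+=Y_0+G$ and $X_-=Y_\pi+G$. Each term in the multilinear expansion of $T(X_+)-T(Y_0)$ contains a block of $G$, and so has second moment at most $C/n$. The same holds for $X_-$. Hence there is a constant $K\ge1$ such that, if $\beta\sqrt n$ exceeds a large constant, each of the two events
$$|X_\pm|\le K,\qquad\pm T(X_\pm)\ge\beta/2\tag{10}$$
has probability at least $0.99$.

Take $P=T/C_0^{k-2}\in\mathcal P_k$ and $\beta=2C_0^{k-2}(2K)^k\gamma$. Our assumptions ensure that $\beta\le1$ and that $\beta\sqrt n$ is large. On the events in Eq. 10, the point $X_\pm/(2K)$ lies in $X(P,\gamma)$ and has label $\pm1$. Let $\mu$ be the equal mixture of these two conditional laws.

Rescaling by $2K$ only increases $r$ and $\sigma$, so we may work with $X_\pm$ directly. Removing the conditioning changes the mean score by at most $0.01$.

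*Part (a).* Take $q_0$ from Proposition 1 and $F$ from Eq. 8. Put $\Delta=|\mathbb EF(Y_0)-\mathbb EF(Y_\pi)|$. The measure $q-q_0$ has mass at most $0.51$. Hence the unconditioned mean score satisfies
$$\tfrac12+\tfrac14\big(\mathbb Ef(X_++z)-\mathbb Ef(X_-+z)\big)\le0.755+\Delta/4.$$

We bound $\Delta$ by Proposition 3. By Eqs. 3 and 9, each term from $\mathcal L'$ is at most $C$, and its coefficient satisfies $\beta^m\le C/n$. For $\Gamma\in\mathcal L$ we use Proposition 4. The error $E_\Gamma$ contributes at most $C/n$ by Eq. 9, and the trees are bounded by Proposition 5(a). Altogether,
$$\Delta\le C\beta\sqrt n\,(W/n)^{k-1}+C\beta\le C\Big(\frac{\sqrt{\log2N}\ r_{k-1}}{r}\Big)^{k-1}+Cd^{-\varepsilon}.$$
Here we used $\gamma\sqrt d=(r_{k-1}\sqrt d)^{k-1}$. If the constants in the theorem are large enough, then $\Delta\le0.1$, and the mean score under $\mu$ is at most $0.79$.

*Part (b).* Take $q_0=\varphi_{\sigma^2}$ and use Proposition 5(b). The same computation gives $\Delta\le C(r_k/\sigma)^k+Cd^{-\varepsilon}\le0.1$. The mean score under $\mu$ is at most $1/2+\Delta/4+0.01\le0.6$. □

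## 5 MATCHING BOUND FOR $l_2$

Next, we construct noise that attains the bound. Under Gaussian noise, the top-degree part of the error in estimating $P(x)$ depends on the noise alone. The noise can therefore carry a rounded copy of this error, which the base classifier subtracts.

**Theorem 2.** *Let $k\ge2$, $0<\gamma\le1/2$ and $P\in\mathcal P_k$. There are $q$, $f$ and a $10$-query certifier for $(q,c\,r_{k-1})$ such that, at every $x\in X(P,\gamma)$, we have $g(x)\ge0.98$ and the true label is accepted with probability at least $0.8$. The same holds with radius $c\,r_k$ for isotropic Gaussian noise with $\sigma=4c\,r_k$. The constant $c$ depends only on $k$.*

*Proof.* For $|x|\le1/2$, Markov's inequality for polynomials on line segments and polarization bound the injective norm of $\nabla^jP(x)$ by $C$. Fixing all indices but one gives, for every unit vector $e$,
$$|\nabla^jP(x)|\le Cd^{(j-1)/2},\qquad|\nabla^{k-1}\partial_eP|\le Cd^{(k-2)/2}.$$

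Let $Z\sim\mathcal N(0,\sigma^2I_d)$. Let $\tilde P=e^{-\sigma^2\Delta/2}P$, where $\Delta$ now denotes the Laplacian. The Hermite expansion of this polynomial is
$$\tilde P(x+Z)=P(x)+\sum_{j=1}^kH_j,\qquad H_j=\frac1{j!}\big\langle\nabla^jP(x),:\!Z^{\otimes j}\!:\big\rangle.$$
The last term $H_k=Q(Z)$ does not depend on $x$. Moreover,
$$\mathbb EH_j^2\le C\sigma^{2j}d^{j-1},\qquad\mathbb E\big(\partial_eQ(Z)\big)^2\le C\sigma^{2k-2}d^{k-2}.\tag{11}$$
Choose $\sigma=c_1r_{k-1}$ with $c_1\le1$ small. Then $\sigma^jd^{(j-1)/2}\le c_1\gamma$ for $1\le j\le k-1$.

*The noise.* Let $b=\gamma/4$, let $U$ be uniform on $[0,1]$, and set $J=\lfloor Q(Z)/b+U\rfloor$. Let $e_1$ be the first coordinate vector, and let $q$ be the law of
$$Z+10Je_1.$$

*The base classifier.* Given $y$, let $\hat J$ be the integer nearest to $\langle y,e_1\rangle/10$, and put
$$f(y)=\operatorname{sign}\big(\tilde P(y-10\hat Je_1)-b\hat J\big).$$
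For $y=x+Z+10Je_1$ we have $\hat J=J$ with probability at least $0.99$. In that case the argument of the sign is
$$P(x)+\sum_{j<k}H_j+\big(Q(Z)-bJ\big).$$
The last term is at most $\gamma/4$ in absolute value. By Eq. 11 and Chebyshev's inequality, the sum is below $\gamma/2$ in absolute value with probability at least $0.99$, once $c_1$ is small. Hence $g(x)\ge0.98$.

*The certificate.* The pair $(Z,J)$ has density $\varphi_{\sigma^2}(z)\,w(Q(z)/b-j)$, where $w(a)=\max\{0,1-|a|\}$. The derivative of this density in a unit direction $e$ of the variable $z$ has $L^1$ norm at most
$$\frac1\sigma+\frac2b\,\mathbb E|\partial_eQ(Z)|\le\frac1\sigma+Cc_1\le\frac2\sigma.$$
So translating $q$ by $\delta$ changes it by at most $|\delta|/\sigma$ in total variation.

If $g(x',\ell)\le1/2$ for some $|x'-x|\le\sigma/4$, it follows that $g(x,\ell)\le3/4$. The certifier accepts when ten noisy samples all have label $\ell$. It is sound because $(3/4)^{10}<1/10$. At task points it accepts with probability at least $0.98^{10}>0.8$.

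For Gaussian noise, take $\sigma=c_1r_k$ and $f=\operatorname{sign}\tilde P$. Then all $k$ terms $H_j$ are small, and the same certifier applies. In both cases $c=c_1/4$. □

**Corollary 1.** *Let $k\ge2$, $\varepsilon>0$, $N\ge10$ and $0<\gamma\le d^{-\varepsilon}/2$. Then*
$$c\,r_{k-1}\le R_k\le C\sqrt{\log N}\;r_{k-1}.$$
*The supremum of all $\sigma$ for which every task admits a base classifier with score at least $0.9$ under $\mathcal N(0,\sigma^2I_d)$ is $\Theta(r_k)$.*

*Proof.* Theorem 2 gives the lower bounds. For the upper bounds, consider first $P(x)=\langle x,e_1\rangle$ and the points $\pm\gamma e_1$. Soundness forces $R_k\le2\gamma\le1$, and a Gaussian score of $0.9$ at both points forces $\sigma\le\gamma$.

Since $r_j\ge\gamma/\max\{1,\gamma\sqrt d\}$, this settles the cases where $d$ or $\gamma\sqrt d$ is bounded. It also settles the case where the claimed bound on $R_k$ exceeds $1$. Theorem 1 covers the remaining cases. □

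**Trade-off Discussion.** Quadratic tasks with $d^{-1/2}\le\gamma\le1/8$ show the separate effects of training and noise design. If we apply Gaussian noise to $\operatorname{sign}P$ itself, then $P(x)=|x|^2-1/8$ acquires a bias $\sigma^2d$, which forces $\sigma=O(\sqrt{\gamma/d})$. A better base classifier removes the bias and permits $\sigma$ of order $\sqrt\gamma\,d^{-1/4}$. Adapting the noise then gives a radius of order $\gamma$.

From degree three on, these remedies no longer suffice. The hard task has only $O(d^3)$ parameters and a perfectly accurate classifier with robust radius $\Omega(\gamma)$. Still, in the range of Corollary 1, additive smoothing with score $0.9$ loses a factor of order at least $(\gamma\sqrt d)^{(k-2)/(k-1)}/\sqrt{\log N}$.

The same threshold applies to regression. The statistic in Theorem 2 estimates $P(x)$ to within $\gamma$ with probability at least $0.98$ for every $|x|\le1/2$. Conversely, taking signs shows that under the conditions of Theorem 1(a), no estimator has error below $\gamma$ with probability above $0.8$.

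## 6 EXTENSION TO $l_p$ $(p>2)$

Let $R_k^{(p)}$ be defined like $R_k$, with the same tasks, but with the $l_p$ norm in Definition 1.

**Corollary 2.** *Under the assumptions of Corollary 1 and for $2<p<\infty$,*
$$c\,d^{\frac1p-\frac12}\,r_{k-1}\le R_k^{(p)}\le C\sqrt{p\log N}\;d^{\frac1p-\frac12}\,r_{k-1}.$$

*Proof.* The lower bound follows from $|\delta|\le d^{1/2-1/p}\|\delta\|_p$.

For the upper bound, the norm enters Proposition 1 only through the requirement that $\delta\sim\mathcal N(0,(\eta r^2/d)I_d)$ lie in the certified ball with probability at least $1-\eta$. We have $\mathbb E\|\delta\|_p\le\sqrt{p\eta}\,r\,d^{1/p-1/2}$. So an $l_p$ ball of radius $\sqrt{p/\eta}\,r\,d^{1/p-1/2}$ meets this requirement, and Theorem 1(a) applies to any noise that supports this $l_p$ radius.

The remaining cases follow as in Corollary 1 from the linear task in the direction $(1,\dots,1)/\sqrt d$, which gives $R_k^{(p)}\le2\gamma d^{1/p-1/2}$. □

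## 7 LIMITATIONS

Our upper bounds on the radius concern additive noise and certifiers that access the base classifier only through its labels. They do not apply to input-dependent noise or white-box verification. They also concern confident classifiers, and give no information when the mean score is at most $0.8$.

The constants depend on $k$ and $\varepsilon$ and are large, so the results describe scaling with $d$ and do not predict radii on a particular dataset. For constant margins we prove only the achievability result. The hard polynomial is obtained by a random construction, and the noise in Theorem 2 requires knowledge of the top-degree part of $P$.

## 8 CONCLUSION

We determined, up to constants and a factor $\sqrt{\log N}$, the radius that additive smoothing can certify at high confidence on polynomial tasks of fixed degree and margin at most $d^{-\varepsilon}/2$. In this setting, the best noise on tasks of degree $k$ performs like Gaussian noise on tasks of degree $k-1$. The unavoidable loss begins at degree three, and its exponent approaches the $1/2$ of Wu et al. (2021) as the degree grows and $\varepsilon\to0$.

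**Future work.** It remains open whether the same law holds for constant margins and for scores close to $1/2$. It would also be useful to learn the noise of Theorem 2 from data, for example from a local polynomial approximation of a trained network.
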